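# Trading Time for Accuracy in High-Dimensional Flat Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the smallest radius $k$-flat of $n$ points in $\mathbb{R}^d$ can be approximated when $k$ is too large for core-set enumeration. For every $2\le t\le k$, we give a randomized algorithm with approximation ratio $O(\sqrt{k/t}\,\log^2 t)$, whose running time is $2^{O(t)}$ times a polynomial in the input size. Algorithms that see the input only through $2^t$ farthest-point queries have ratio $\Omega(\sqrt{k/t})$. Our algorithm works in this query model, where the trade-off is therefore optimal up to the factor $\log^2 t$ and polynomial overhead. One consequence is a randomized polynomial time $O(k^{1/4}\log k)$-approximation for all $n$, $d$ and $k$.

We also show that, under the randomized Exponential Time Hypothesis, no fixed ratio below $\sqrt2$ is achievable in time $2^{k^{2-\varepsilon}}$ times a polynomial, for any fixed $\varepsilon>0$.

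## 1 Introduction

Fitting a low-dimensional flat to a point-set is a basic task in data analysis, and it is the single-cluster case of projective clustering. In the min-max version, we are given a set $P$ of $n$ points in $\mathbb{R}^d$, and we look for a $k$-flat that minimizes the largest distance to a point of $P$. The optimum, $\mathcal{RD}_k(P)$, is one of the outer radii studied by Gritzmann and Klee [GK93]. For $k=d-1$ it is half the width of $P$.

For small $k$, core-sets [BHI02] give accurate solutions. Har-Peled and Varadarajan [HV02] obtained a $(1+\varepsilon)$-approximation in $dn^{O(k^6/\varepsilon^5\log(1/\varepsilon))}$ time, and the time was later made linear for fixed $k$ and $\varepsilon$ [HV04, Pan04]. For arbitrary $k$, Varadarajan *et al.* [VVYZ07] obtained the ratio $O(\sqrt{\log n})$ by semidefinite programming. The same relaxation easily gives $O(\sqrt k)$; see also [EKM+24] for a streaming algorithm.

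Between these two regimes, the best understood case is the width. By the methods of Brieden *et al.* [BGK+01], $2^{O(t)}$ random directions suffice for the ratio $O(\sqrt{d/t})$, and this is optimal in the oracle model. However, a hyperplane is determined by one normal vector, whereas a $k$-flat in $\mathbb{R}^{2k}$ has about $k^2$ degrees of freedom. We show that almost the same trade-off nevertheless holds for every $k$ and $d$.

Our results are as follows. All the algorithms are randomized, and $b$ denotes the bit length of the input coordinates.

- **A trade-off for every $k$:** For $2\le t\le k$, we compute a $k$-flat of radius $O(\sqrt{k/t}\,\log^2t)\cdot\mathcal{RD}_k(P)$ in $2^{O(t)}n(db)^{O(1)}$ time (Theorem 4.2). We know of no published trade-off of this strength for general $k$.

- **Polynomial time:** We obtain the ratio $O(k^{1/4}\log k)$ for all $n$ and $d$, and the ratio $O(\log^2k)$ when $k\le\log_2 n$ (Theorem 4.4). To our knowledge, the best previous bound in terms of $k$ alone, for general $d$, was $O(\sqrt k)$.

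- **A query lower bound:** With $2^t$ farthest-point queries the ratio is $\Omega(\sqrt{k/t})$ (Theorem 5.1). This adapts the classical argument of [BF87, BGK+01]. It does not apply to algorithms that read all of $P$.

- **Below $\sqrt2$ the exponent is nearly quadratic:** Under the randomized Exponential Time Hypothesis (ETH), there is no $(\sqrt2-\varepsilon)$-approximation in $2^{k^{2-\varepsilon}}(ndb)^{O(1)}$ time, for any fixed $\varepsilon>0$ (Theorem 5.2). For comparison, [SVWZ24] gives a lower bound of $2^{k^{\Omega(1)}}$ under ETH for all constant ratios, for a generalization of the problem.

The algorithm maintains an ellipsoid that estimates the orthogonal complement of the optimal flat. It draws Gaussian vectors from part of this ellipsoid and projects them onto a multiple of the polar body of $P$. If the vectors barely move, the linear part of the projection map yields a good flat. If they move far, we use the *derivative* of the projection map at a random point to correct the ellipsoid. The key fact is that, for a target ratio of about $\alpha$, a correction of rank $m$ succeeds with probability $2^{-O(m/\alpha^2)}$. This does not depend on how many normal vectors we are looking for.

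Several tools are borrowed. Projecting a Gaussian onto a convex body appears in the discrepancy algorithm of Rothvoss [Rot17]. The linearization is Pisier's $K$-convexity argument [Pis89]; see [DNTT18] for a related use. The potential function is the LogDet divergence [KSD09]. The integration by parts in Lemma 3.5 follows Stein's identity [Ste81] and the van Trees inequality [GL95].

Section 2 collects the tools. Section 3 proves that good corrections exist, and Section 4 derives the algorithms. Section 5 gives the lower bounds, and Section 6 lists open problems.

## 2 Preliminaries

Throughout, $2\le k<d$. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_E$ for the orthogonal projection onto a linear subspace $E$.

**Definition 2.1** The *radius* of a flat $\mathcal F$ is $\mathcal{RD}(P,\mathcal F)=\max_{p\in P}\mathrm{dist}(p,\mathcal F)$, and $\mathcal{RD}_k(P)$ is its minimum over all $k$-flats. Let $N(x)=\max_{p\in P}|\langle p,x\rangle|$. The *extent* of a linear subspace $E$ is
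$$\mathrm{ext}(E)=\max_{p\in P}|\Pi_Ep|=\max_{x\in E,\ |x|\le1}N(x)=\mathcal{RD}(P,E^\perp).$$

If $E$ and $F$ are orthogonal, then $\mathrm{ext}(E+F)^2\le\mathrm{ext}(E)^2+\mathrm{ext}(F)^2$.

Translate $P$ so that it contains the origin, and let $r^*$ be the smallest extent of a $(d-k)$-dimensional subspace. Moving an optimal flat to the origin at most doubles its radius, so $r^*\le2\mathcal{RD}_k(P)$. It therefore suffices to approximate $r^*$, which is the Kolmogorov $k$-width of $P$.

**Definition 2.2** A *farthest-point query* specifies an affine map $M$. It returns a point $p\in P$ maximizing $|M(p)|$, with ties broken lexicographically.

We first use the relaxation of [VVYZ07] to estimate $r^*$ and to discard most of the dimensions.

**Lemma 2.3** *Let $r_0^2$ be the minimum of $\max_{p\in P}p^TYp$ over the matrices $0\preceq Y\preceq I$ of trace $d-k$. Then $r_0\le r^*\le\sqrt{k+1}\,r_0$.*

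*Furthermore, for $\beta\ge2$, an optimal $Y$ yields a subspace $V$ with $\mathrm{ext}(V^\perp)\le\beta r_0$ and $\dim V\le k+2k/\beta^2$.*

*Proof:* Every projection of rank $d-k$ is feasible, so $r_0\le r^*$. If $F$ is spanned by eigenvectors of $Y$ with eigenvalues at least $\lambda$, then $\Pi_F\preceq Y/\lambda$, and so $\mathrm{ext}(F)\le r_0/\sqrt\lambda$. Since $\mathrm{tr}(I-Y)=k$, at most $k$ eigenvalues are smaller than $1/(k+1)$. This proves the first claim.

Let $V$ be spanned by the eigenvectors with eigenvalues smaller than $\beta^{-2}$. Then $(1-\beta^{-2})\dim V\le k$, which gives the second claim. ■

The next lemma bounds the linear part of a bounded map. It is a form of Pisier's inequality, and the proof follows Bourgain and Milman [BM87].

**Lemma 2.4** *Let $\|\cdot\|_*$ be a seminorm on a Euclidean space $V$ with $\|v\|_*\le2|v|$, and let $g$ be a standard Gaussian vector in a subspace $W$. Suppose $u:W\to V$ satisfies $\|u\|_*\le a$ everywhere and $\mathbb E|u(g)|^2\le m$. Then, for every integer $q\ge1$, the matrix $T=\mathbb E[u(g)g^T]$ satisfies*
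$$\mathbb E\|Tg\|_*\le2q\,(a+2^{-q}\sqrt m).$$

*Proof:* Let $u=\sum_{i\ge0}u_i$ be the Hermite expansion by degree, so that $u_1(g)=Tg$. Let $g'$ be an independent copy of $g$. For $|x|\le1/2$,
$$\sum_i x^iu_i(g)=\mathbb E_{g'}\,u\big(xg+\sqrt{1-x^2}\,g'\big),$$
which has seminorm at most $a$. By orthogonality, the sum of the terms with $i>q$ has expected seminorm at most $2^{-q}\sqrt m$. Hence $Q(x)=\sum_{i\le q}x^iu_i(g)$ satisfies $\mathbb E\|Q(x)\|_*\le a+2^{-q}\sqrt m$.

Bernstein's inequality gives $|Q'(0)|\le2q\max_{|x|\le1/2}|Q(x)|$ for real polynomials of degree at most $q$. By the Hahn–Banach theorem, it also holds for coefficients in any seminormed space. Apply it with the seminorm $\mathbb E\|\cdot\|_*$. ■

We also need the following standard facts.

**Proposition 2.5** *Let $W\subseteq V$ have dimension $m$, and let $g$ be a centered Gaussian vector with covariance $\sigma^2\Pi_W$.*

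*(i) If $\phi:V\to V$ is $1$-Lipschitz, then $v\mapsto\mathbb E\phi(v+g)$ is smooth and $1$-Lipschitz on $W$, with derivative $\sigma^{-2}\mathbb E[\phi(v+g)g^T]$. This matrix vanishes on $W^\perp$, has norm at most $1$, and has squared Frobenius norm at most $m$.*

*(ii) For $v\in W$ and measurable $\Omega$, we have $\Pr[g\in\Omega]\ge e^{-|v|^2/\sigma^2}\Pr[g+v\in\Omega]^2$.*

*(iii) Let $\sigma=1$, let $G:\mathbb{R}^\ell\to W$ be a standard Gaussian matrix, and let $\|\cdot\|_*\le2|\cdot|$ be a seminorm on $W$. Then*
$$\mathbb E\max_{|y|=1}\|Gy\|_*\le\mathbb E\|g\|_*+2\sqrt\ell .$$
*Also, $\min_{|y|=1}|Gy|\ge\sqrt m-\sqrt\ell-2$ with probability at least $1-e^{-2}$.*

Part (i) follows by differentiating the Gaussian density, and part (ii) by applying Cauchy–Schwarz to the likelihood ratio. Part (iii) consists of the Chevet–Gordon inequality [Gor85] and the usual bound on the smallest singular value [DS01].

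## 3 Good Corrections Exist

Fix $2\le t\le k$, and set
$$L=\lceil\log_2t\rceil,\qquad\alpha=10^5\sqrt{kL/t},\qquad\beta=\alpha L,\qquad\delta=10^{-6},\qquad\eta=1/200.$$
We make no attempt to optimize the constants.

In this section, $P$ lies in a space $V$ of dimension $D=k+\ell$, where $1\le\ell\le t$. We assume that there is an unknown subspace $E\subseteq V$ with $\dim E=\ell$ and $\mathrm{ext}(E)\le1$. All matrices act on $V$. Since $D\le2k$,
$$D/\alpha^2\le t/(16L).\tag{1}$$

Consider the convex set of matrices $Y\succeq0$ with $\mathrm{tr}\,Y\le\ell$ and $p^TYp\le1$ for all $p\in P$. It contains $\Pi_E$ and a small multiple of $I$. Let $Y_0$ be a member whose determinant is at least half the maximum. The matrix $(DY_0+\Pi_E)/(D+1)$ is also a member, and its determinant is at least
$$e^{-1}\big(1+\mathrm{tr}(Y_0^{-1}\Pi_E)/D\big)\det Y_0 .$$
It follows that $\mathrm{tr}(Y_0^{-1}\Pi_E)\le5D$.

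We maintain a positive definite matrix $Z$, initially $Y_0$, as an estimate of the unknown matrix $Z^*=\Pi_E+\delta Y_0$. Put
$$S=Z^{-1/2}Z^*Z^{-1/2},\qquad S_0=\delta Z^{-1/2}Y_0Z^{-1/2},\qquad\Phi=\mathrm{tr}\,S-\ln\det S.$$
The algorithm knows $S_0$, but it does not know $S$ or $\Phi$.

**Definition 3.1** A *correction* of *weight* $m\ge1$ is a matrix $R$ with $\|R\|\le1$ and $\|R\|_F^2\le m$. It is *valid* if $\mathrm{tr}(R(I-S))\ge m/100$. To *apply* it, replace $Z$ by $Z^{1/2}(I+\eta\bar R)^{-1}Z^{1/2}$, where $\bar R=(R+R^T)/2$.

**Lemma 3.2** *Initially $\Phi\le19D$, and applying a valid correction of weight $m$ decreases $\Phi$ by at least $\eta^2m$. Along any sequence of valid corrections, $\mathrm{tr}\,S\le38D$ and the total weight is less than $10^6D$.*

*Proof:* Initially $\mathrm{tr}\,S\le(5+\delta)D$ and $S\succeq\delta I$, so $\Phi\le19D$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, a valid correction changes $\Phi$ by
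$$\eta\,\mathrm{tr}(\bar RS)-\ln\det(I+\eta\bar R)\le-\eta\,\mathrm{tr}(R(I-S))+\eta^2m\le-\eta^2m.$$
Finally, $x-\ln x\ge x/2$ for $x>0$, so $\Phi\ge\frac12\mathrm{tr}\,S>0$. This gives the remaining claims. ■

Some valid corrections can be found without guessing. When none of them is available, we either have half of the required directions, or we can isolate a useful part of the spectrum of $Z$.

**Lemma 3.3** *Given $Z$, we can find one of the following.*

*(a) A valid correction.*

*(b) A subspace of dimension $\lceil\ell/2\rceil$ and extent at most $2\beta$.*

*(c) A* band*: a subspace $W$, of dimension $m$, spanned by eigenvectors of $Z$ with eigenvalues in some interval $[\lambda,2\lambda)$, such that*
$$\lambda m\ge\frac{\ell}{32L},\qquad m\ge\frac{\alpha^2L\ell}{16},\qquad\mathrm{tr}(\Pi_WS_0)\le32\delta m.\tag{2}$$
*In this case, also $S_0\preceq2I$ and $p^TZp\le4$ for all $p\in P$.*

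*Proof:* Suppose $p^TZp>4$ for some $p\in P$, and let $u=Z^{1/2}p/|Z^{1/2}p|$. Then $u^TSu=p^TZ^*p/p^TZp\le(1+\delta)/4$, so $uu^T$ is a valid correction of weight $1$. If $S_0$ has a unit eigenvector $u$ with eigenvalue above $2$, then $-uu^T$ is a valid correction of weight $1$, because $S\succeq S_0$. Assume from now on that neither happens.

Let $F$ be spanned by the eigenvectors of $Z$ with eigenvalues at least $\beta^{-2}$. Since $\Pi_F\preceq\beta^2Z$, we have $\mathrm{ext}(F)\le2\beta$. If $\dim F\ge\ell/2$, we obtain (b). Otherwise, the projection $\Pi=I-\Pi_F$ satisfies $\mathrm{tr}(\Pi Z^*)\ge\ell-\dim F>\ell/2$.

If $\mathrm{tr}(\Pi Z)<\ell/4$, then $R=-\beta^2\Pi Z$ is a correction of weight $\beta^2\ell/4$. It is valid, since
$$\mathrm{tr}(R(I-S))=\beta^2\,\mathrm{tr}(\Pi(Z^*-Z))\ge\beta^2\ell/4.$$

The remaining case is $\mathrm{tr}(\Pi Z)\ge\ell/4$. By (1), the eigenvalues below $2^{-L}\beta^{-2}$ sum to at most $1/8$. Divide the other eigenvalues below $\beta^{-2}$ into $L$ dyadic intervals. The corresponding subspaces $W_1,\dots,W_L$ satisfy $\sum_i\mathrm{tr}(\Pi_{W_i}Z)\ge\ell/8$.

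Since $\mathrm{tr}\,Y_0\le\ell$, the indices with $\mathrm{tr}(\Pi_{W_i}Y_0)>16\,\mathrm{tr}(\Pi_{W_i}Z)$ contribute at most $\ell/16$ to this sum. Hence some $W=W_i$ satisfies
$$\mathrm{tr}(\Pi_WZ)\ge\ell/(16L)\qquad\text{and}\qquad\mathrm{tr}(\Pi_WY_0)\le16\,\mathrm{tr}(\Pi_WZ).$$
Now (2) follows from $\mathrm{tr}(\Pi_WZ)\le2\lambda m\le m/\beta^2$ and $\mathrm{tr}(\Pi_WS_0)\le(\delta/\lambda)\,\mathrm{tr}(\Pi_WY_0)$. ■

For the rest of this section, assume that we are in case (c), and let $g$ be a standard Gaussian vector in $W$. Define
$$\|v\|_Z=N(Z^{1/2}v),\qquad a=\alpha\sqrt\ell,\qquad K=\{v\in V:\|v\|_Z\le a\}.$$
Note that $\|v\|_Z\le2|v|$. Let $\nu(v)$ be the point of $K$ nearest to $v$ in the Euclidean norm, and let $\rho(v)=v-\nu(v)$. As $K$ is closed, convex and contains the origin, both maps are $1$-Lipschitz and vanish at the origin. Moreover,
$$\langle\rho(v),y\rangle\le\langle\rho(v),\nu(v)\rangle\le|v|^2/4\qquad\text{for all }y\in K.\tag{3}$$

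If $g$ is typically close to $K$, we can find all $\ell$ directions at once.

**Lemma 3.4** *If $\mathbb E|\rho(g)|^2\le m/16$, then we can sample a subspace that, with probability at least $1/2$, has dimension $\ell$ and extent at most $500\beta\sqrt L$.*

*Proof:* Let $T=\mathbb E[\nu(g)g^T]$. By Proposition 2.5(i), $\|T\|\le1$. By (1), $\sqrt m\le2^La$, so Lemma 2.4 with $q=L$ gives $\mathbb E\|Tg\|_Z\le4La$. By Bessel's inequality,
$$\|T-\Pi_W\|_F^2=\|\mathbb E[\rho(g)g^T]\|_F^2\le m/16.$$
Thus at most $m/4$ singular values of $T-\Pi_W$ exceed $1/2$. This gives a subspace $W'\subseteq W$, of dimension at least $3m/4$, on which $|Tw-w|\le|w|/2$. By Jensen's inequality, $\mathbb E\|T\Pi_{W'}g\|_Z\le4La$.

Let $G:\mathbb{R}^\ell\to W'$ be a standard Gaussian matrix, and output the range of $Z^{1/2}TG$. Apply Proposition 2.5(iii) to the seminorm $w\mapsto\|Tw\|_Z$ on $W'$, together with Markov's inequality. By (2), $m\ge100\ell$. Hence, with probability at least $1/2$, every unit vector $y$ satisfies
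$$\|TGy\|_Z\le4(4La+2\sqrt\ell)\le20La\qquad\text{and}\qquad|Gy|\ge\sqrt m/2.$$
For $x=Z^{1/2}TGy$ we then have $N(x)\le20La$. Since $W$ is invariant under $Z$, we also have $|x|\ge\sqrt\lambda\,|\Pi_WTGy|\ge\sqrt{\lambda m}/4$. So the range has dimension $\ell$, and by (2) its extent is at most
$$80La/\sqrt{\lambda m}\le80L\alpha\sqrt{32L}\le500\beta\sqrt L.\qquad■$$

The following lemma handles the opposite case, and is the main step of the proof. For $w\in W$, define
$$R(w)=2\,\mathbb E[\rho(w+g')\,g'^{\,T}],$$
where $g'$ is a centered Gaussian vector with covariance $\Pi_W/2$. By Proposition 2.5(i), $R(w)$ is a correction of weight $m$. We show that it is valid on average once $w$ is shifted slightly in a direction determined by $E$. The shift is so short that an unshifted sample also has a reasonable chance of success.

**Lemma 3.5** *Suppose that $\mathbb E|\rho(g)|^2>m/16$, $\mathrm{tr}(\Pi_WS)\le2m$ and $\mathrm{tr}\,S\le38D$. Let $w$ be a centered Gaussian vector with covariance $\Pi_W/2$. Then $R(w)$ is valid with probability at least $e^{-O(m/\alpha^2)}$.*

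*Proof:* Let the columns of $A$ be an orthonormal basis of $E$, and let $B=Z^{-1/2}A$. Then $S=BB^T+S_0$. Using a singular value decomposition, choose the basis so that the columns of $\Pi_WB$ are mutually orthogonal.

For a unit vector $y\in\mathbb{R}^\ell$ we have $\|By\|_Z=N(Ay)\le1$, and so $aBy\in K$. By (3),
$$|B^T\rho(v)|\le|v|^2/(4a)\qquad\text{for all }v\in V.\tag{4}$$

Let $\tau=200/\alpha$, and for $h\in[-1,1]^\ell$ put $v(h)=\tau\Pi_WBh$. By the orthogonality of the columns,
$$|v(h)|^2\le\tau^2\|\Pi_WB\|_F^2\le2\tau^2m\le m/10^4.\tag{5}$$
For $v\in W$, let $J(v)=\mathbb E[\rho(v+g)g^T]$. We first find a shift $v=v(h)$ for which $\mathrm{tr}(J(v)(I-S))$ is large, by estimating three terms.

- **The term $BB^T$.** Consider the smooth vector field $f(h)=B^T\,\mathbb E\rho(v(h)+g)$ on the cube. By (4) and (5), $|f(h)|\le m/(2a)$. By Proposition 2.5(i),
$$\mathrm{div}f(h)=\tau\,\mathrm{tr}\big(J(v(h))BB^T\big).$$
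Let the coordinates of $h$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Put $\xi_i=\pi\tan(\pi h_i/2)$, so that $\mathbb E\xi_i^2=\pi^2$. The density vanishes at $\pm1$, and integration by parts gives
$$\mathbb E\,\mathrm{div}f(h)=\mathbb E\langle f(h),\xi\rangle\le\frac m{2a}\cdot\pi\sqrt\ell\le\frac{2m}\alpha.$$
Hence some $v=v(h)$ satisfies $\mathrm{tr}(J(v)BB^T)\le m/100$. Fix this $v$, and write $J=J(v)$.

- **The term $I$.** Taking $y=0$ in (3) shows that $\langle\rho(g),g\rangle\ge|\rho(g)|^2$. Since $\rho$ is $1$-Lipschitz, (5) gives
$$\mathrm{tr}\,J=\mathbb E\langle\rho(v+g),g\rangle\ge\mathbb E|\rho(g)|^2-|v|\sqrt m\ge m/16-m/100.$$

- **The term $S_0$.** Using $J=J\Pi_W$, $S_0^2\preceq2S_0$ and (2),
$$\mathrm{tr}(JS_0)\le\|J\|_F\|\Pi_WS_0\|_F\le\sqrt m\cdot\sqrt{64\delta m}\le m/100.$$

Together, these give $\mathrm{tr}(J(I-S))\ge m/32$.

Let $\Psi(w)=\mathrm{tr}(R(w)(I-S))$. Since $w+g'$ is distributed as $g$, the derivative formula in Proposition 2.5(i) gives $\mathbb ER(w+v)=J$. Thus $\mathbb E\Psi(w+v)\ge m/32$. On the other hand, $\Psi\le m+\mathrm{tr}\,S\le39D$ everywhere. Therefore
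$$\Pr[\Psi(w+v)\ge m/64]\ge\frac m{2500D}.$$
Removing the shift by Proposition 2.5(ii) and (5), we get
$$\Pr[\Psi(w)\ge m/64]\ge\Big(\frac m{2500D}\Big)^2e^{-4\tau^2m}.$$
By (1) and (2), $D/m\le2^L$ and $1\le L\le16m/\alpha^2$. So the right-hand side is $e^{-O(m/\alpha^2)}$. ■

## 4 Algorithms

We combine these lemmas into a *stage*. Start with $Z=Y_0$, and repeatedly invoke Lemma 3.3. In case (a), apply the correction. In case (b), output the subspace. In case (c), make one of the following three moves, chosen uniformly at random:

1. Output the subspace sampled in Lemma 3.4.
2. Apply the correction $-\Pi_W$, of weight $m$.
3. Sample $w$ as in Lemma 3.5, and apply $R(w)$.

The stage is abandoned after $10^6D$ corrections, or if the first move does not produce an $\ell$-dimensional subspace. It *succeeds* if its output either has dimension $\lceil\ell/2\rceil$ and extent at most $2\beta$, or has dimension $\ell$ and extent at most $500\beta\sqrt L$. The algorithm never has to test whether a correction is valid.

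**Lemma 4.1** *Under the assumptions of Section 3, a stage succeeds with probability at least $2^{-O(t/L)}$.*

*Proof:* Consider a state reached by valid corrections, so that $\mathrm{tr}\,S\le38D$. Cases (a) and (b) cannot fail. In case (c) there are three possibilities.

If $\mathbb E|\rho(g)|^2\le m/16$, the stage ends successfully with probability at least $1/6$, by Lemma 3.4. Otherwise, if $\mathrm{tr}(\Pi_WS)>2m$, the second move is valid. If neither holds, Lemma 3.5 applies to the third move. Since $m/\alpha^2\ge1/16$, in the last two situations we apply a valid correction of weight $m$ with probability at least $e^{-cm/\alpha^2}$, for an absolute constant $c$.

Each valid correction decreases $\Phi$ by at least $\eta^2m\ge\eta^2$. By induction on $\lfloor\Phi/\eta^2\rfloor$, the probability of success from the current state is at least
$$\tfrac16\exp\big(-c\,\Phi/(\eta^2\alpha^2)\big).$$
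By Lemma 3.2, a sequence of valid corrections never reaches the limit of $10^6D$. Initially $\Phi\le19D$, and the claim follows from (1). ■

**Theorem 4.2** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$ with rational coordinates of at most $b$ bits, and let $2\le t\le k<d$. A randomized algorithm computes, in $2^{O(t)}n(db)^{O(1)}$ time, a $k$-flat $\mathcal G$ such that, with probability at least $2/3$,*
$$\mathcal{RD}(P,\mathcal G)=O\big(\sqrt{k/t}\,\log^2t\big)\cdot\mathcal{RD}_k(P).$$
*Furthermore, it accesses $P$ only through $2^{O(t)}(db)^{O(1)}$ farthest-point queries.*

*Proof:* We detect the case $r^*=0$ by repeatedly adding the point farthest from the span of the previous ones. Otherwise, Lemma 2.3 gives $O(\log k)$ candidates for a number $r\in[r^*,2r^*]$, and we try all of them. Consider the correct one, and scale $P$ so that $r=1$. Let $E^*$ be a subspace of dimension $d-k$ and extent at most $1$.

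Start with the subspace $V$ of Lemma 2.3. It satisfies $\mathrm{ext}(V^\perp)\le\beta$ and $\dim V\le k+t$. If $\dim V\le k$, return any $k$-dimensional subspace containing it.

Otherwise, while $\ell=\dim V-k$ is positive, run a stage on $\Pi_VP$, and replace $V$ by the orthogonal complement in $V$ of the output. The assumptions of Section 3 hold every time: $\dim(E^*\cap V)\ge\ell$, and projecting $P$ onto $V$ does not change the extent of any subspace of $V$.

A successful stage either reduces $\ell$ to $\lfloor\ell/2\rfloor$ or ends the process. So there are at most $L+1$ stages, and by Lemma 4.1 they all succeed with probability at least $2^{-O(t)}$. In that event, the final $V$ has dimension $k$. The removed subspaces are mutually orthogonal, so
$$\mathcal{RD}(P,V)^2\le\beta^2+4\beta^2(L+1)+500^2\beta^2L=O(kL^4/t).$$
Since $r\le4\mathcal{RD}_k(P)$, this is the claimed ratio.

Repeat the process $2^{O(t)}$ times, and return the best flat found. Each run has $O(kL)$ steps. As Remark 4.3 explains, each step needs $(db)^{O(1)}$ operations and queries. A query is answered by scanning $P$. ■

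**Remark 4.3** Polynomial precision suffices throughout. The semidefinite program and $Y_0$ are needed only up to constant factors. They, and the map $\nu$, can be computed by the ellipsoid method [GLS88]. In each case, a violated constraint coming from $P$ is found by one farthest-point query.

The matrices $T$ and $R(w)$ are expectations of random matrices with polynomially bounded second moments. Polynomially many samples therefore estimate them, with probability at least $0.9$, to any prescribed inverse polynomial error $\zeta$ in operator norm. Such an error changes $\mathrm{tr}(R(I-S))$ by at most $39D\zeta$. The gap between $m/64$ in Lemma 3.5 and $m/100$ in Definition 3.1 absorbs this error, as well as the rescaling that restores $\|R\|\le1$. In Lemma 3.4, the error changes $\mathbb E\|Tg\|_Z$ by at most $2\zeta\sqrt m$, and affects only the constants.

Finally, each correction changes $Z$ by a bounded factor in the semidefinite order. So all condition numbers are at most $2^{(db)^{O(1)}}$, and the linear algebra requires only polynomially many bits.

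**Theorem 4.4** *For $n$ rational points in $\mathbb{R}^d$ and $2\le k<d$, a randomized polynomial time algorithm computes, with probability at least $2/3$, a $k$-flat of radius $O(k^{1/4}\log k)\cdot\mathcal{RD}_k(P)$. More precisely, the ratio is $O(\log^2k)$ if $k\le\log_2n$, and otherwise it is*
$$O\Big(\min\Big\{\sqrt{\log n},\ \sqrt{k/\log n}\,(\log\log n)^2\Big\}\Big).$$

*Proof:* We may assume $n\ge k+2$, as otherwise the points lie on a $k$-flat. Apply Theorem 4.2 with $t=\min(k,\log_2n)$. Also run the $O(\sqrt{\log n})$-approximation algorithm of [VVYZ07], and keep the better flat. This gives the two precise bounds. When $k>\log_2n$, the minimum is at most the geometric mean of its two terms, which is $k^{1/4}\log\log n=O(k^{1/4}\log k)$. ■

## 5 Lower Bounds

We first show that the factor $\sqrt{k/t}$ is necessary in the query model. Here the algorithm knows $d$ and $b$, but not $n$.

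**Theorem 5.1** *Let $t\ge1$. Suppose a randomized algorithm makes at most $2^t$ farthest-point queries and, with probability at least $2/3$, achieves ratio $\Gamma$ for $k$-flats on every point-set in $\mathbb{R}^{k+1}$ with $O(\log k)$-bit coordinates. Then $\Gamma=\Omega(\sqrt{k/t})$.*

*Proof:* Let $d=k+1$, and let $P_0$ consist of the points of $\frac1{2d}\mathbb Z^d$ in the unit ball. This set is symmetric, and it has a point within distance $1/2$ of every unit vector. Hence every hyperplane is at distance at least $1/2$ from some point of $P_0$.

Let $\sigma=\sqrt{2(t+5)/d}$. For a uniformly random unit vector $u$, let $P_u=\{p\in P_0:|\langle p,u\rangle|\le\sigma\}$. Then $\mathcal{RD}_k(P_u)\le\sigma$. A fixed point of $P_0$ is missing from $P_u$ with probability at most $2e^{-d\sigma^2/2}=2e^{-t-5}$.

Fix the random bits of the algorithm, and run it on $P_0$. Record the answers to its queries, together with one point at distance at least $1/2$ from its output. With probability greater than $0.9$, all these points lie in $P_u$. In that case the run on $P_u$ is identical, and its output has radius at least $1/2$. Averaging over the random bits shows that $\Gamma\ge1/(2\sigma)$. ■

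Our second bound applies to unrestricted algorithms. The randomized ETH states that 3SAT formulas of size $n_0$ cannot be decided, with bounded error, in $2^{o(n_0)}$ time [IPZ01].

We use the theorem of Moshkovitz and Raz [MR10], in the bounded-degree form stated in [AIM14]. For every constant $\kappa>0$, a formula of size $n_0$ can be transformed in polynomial time into a system of $M=n_0^{1+o(1)}$ constraints, each on two distinct variables. The alphabet has constant size, and each variable is in at most $\Delta=\Delta(\kappa)$ constraints. If the formula is satisfiable, so is the system. Otherwise, no assignment satisfies more than $\kappa M$ constraints. The grouping of variables below is in the spirit of the birthday constructions of [AIM14].

**Theorem 5.2** *Assume the randomized ETH, and fix $\varepsilon>0$. No randomized algorithm computes, with probability at least $2/3$, a $k$-flat of radius at most $(\sqrt2-\varepsilon)\mathcal{RD}_k(P)$ in $2^{k^{2-\varepsilon}}(ndb)^{O(1)}$ time.*

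*Proof:* Let $\gamma$ be the reciprocal of a large integer, chosen so that $(1-2\gamma)/\sqrt{1/2+3\gamma}>\sqrt2-\varepsilon$. Put
$$s=3/\gamma^2,\qquad\Lambda=18/\gamma^4,\qquad\kappa=1/(88\Lambda^2s^2),$$
and take the constraint system described above.

*Groups.* Assign the variables independently and uniformly to $\ell=\lfloor\sqrt{\kappa M/\Delta}\rfloor$ groups. With probability $1-o(1)$, every group has $O(\ell)$ variables. A *label* of a group is an assignment to its variables. Labels of two groups are *consistent* if they satisfy all the constraints between these groups.

The number of constraints between two fixed groups has mean $\mu=2M/\ell^2\ge2\Delta/\kappa$ and variance at most $2\Delta\mu$. It is therefore below $\mu/2$ with probability at most $4\kappa$. With probability at least $0.9$, this happens for at most a $40\kappa$ fraction of the pairs. If the formula is unsatisfiable, any labeling is consistent on at most $\kappa M/(\mu/2)=\kappa\ell^2$ of the other pairs. So it is consistent on at most a $44\kappa$ fraction of all pairs.

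*Points.* Let $k=\Theta(\ell\log\ell)$ be a perfect square, and let $d=\ell+k$. For every group $i$ and label $\omega$, choose an independent uniform *codeword* $c_{i,\omega}\in\{\pm k^{-1/2}\}^k$. There are $2^{O(\ell)}$ codewords, so with probability $1-o(1)$ all their pairwise inner products are $o(1)$.

For a set $X$ of $s$ groups, let $v_X=s^{-1/2}\sum_{i\in X}e_i\in\mathbb{R}^\ell$. Let $\mathcal C_X$ be the set of vectors $s^{-1/2}\sum_{i\in X}c_{i,\omega_i}$, over all pairwise consistent labelings of $X$. The set $P$ consists of the points $(x,u)\in\mathbb{R}^\ell\times\mathbb{R}^k$ of the grid $\frac\gamma d\mathbb Z^d$ that lie in the unit ball and satisfy one of two conditions:

1. $x=0$; or
2. for some $X$, $x$ is a multiple of $v_X$, and $|\langle u,c\rangle|\le2\gamma$ for all $c\in\mathcal C_X$.

This set is symmetric, and it can be listed in $2^{O(k\log k)}$ time.

*The satisfiable case.* Fix a satisfying assignment, and let $A$ be the $k\times\ell$ matrix of its codewords. Since $\ell=o(k)$, all singular values of $A$ are $1\pm o(1)$ with probability $1-o(1)$ [Ver12]. Let $E=\{(x,Ax):x\in\mathbb{R}^\ell\}$. As $Av_X\in\mathcal C_X$ for all $X$, every $p=(x,u)\in P$ has $|\langle Ax,u\rangle|\le2\gamma$. Hence
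$$|\Pi_Ep|^2\le\frac{|x+A^Tu|^2}{2-o(1)}\le\frac{1+4\gamma+o(1)}{2-o(1)}\le\frac12+3\gamma.$$
So $\mathcal{RD}_k(P)\le\sqrt{1/2+3\gamma}$.

*The unsatisfiable case.* We claim that $\mathcal{RD}_k(P)\ge1-2\gamma$. By the symmetry of $P$, it suffices to show that every $\ell$-dimensional subspace $E$ has extent at least $1-2\gamma$. Rounding the coordinates of a vector towards zero, to the grid, moves it by at most $\gamma$ and does not increase its norm.

If $E$ contains a unit vector $(x,u)$ with $|x|\le\gamma$, then rounding $(0,u)$ gives a point of $P$ within $2\gamma$ of that vector, and we are done. Otherwise, $E$ is the graph of a matrix $A'$ with $\|A'\|\le1/\gamma$. Let $z_1,\dots,z_\ell$ be its columns.

For a constant $\theta>0$, each $z_j$ has $|\langle z_j,c\rangle|>\theta$ for at most $2/(\gamma\theta)^2$ codewords $c$. Indeed, summing $q$ such codewords with suitable signs gives $q\theta\le\gamma^{-1}\sqrt{q+o(1)q^2}$. In particular, the *list* of labels $\omega$ of group $i$ with $|\langle z_i,c_{i,\omega}\rangle|>\gamma/3$ has size at most $\Lambda$.

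Call a pair of groups $\{i,j\}$ *linked* if their lists contain consistent labels. Choosing a random label from each nonempty list shows that at most a $44\kappa\Lambda^2$ fraction of the pairs are linked. Call the pair *crossing* if $|\langle z_j,c_{i,\omega}\rangle|>\gamma/(3s)$ for some $\omega$, or if this holds with $i$ and $j$ exchanged. There are only $O(\ell)$ crossing pairs. By the choice of $\kappa$, a random set of $s$ groups contains fewer than one linked or crossing pair in expectation. Fix a set $X$ that contains none.

In a pairwise consistent labeling of $X$, at most one label belongs to its list. Therefore every $c\in\mathcal C_X$ satisfies
$$|\langle A'v_X,c\rangle|\le\frac1s\Big(\frac1\gamma+s\cdot\frac\gamma3+s^2\cdot\frac\gamma{3s}\Big)=\gamma.$$
Normalize the vector $(v_X,A'v_X)\in E$, whose length is at least $1$, and round it. The result is a point of $P$ within $\gamma$ of a unit vector of $E$. This proves the claim.

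The assumed algorithm, repeated a constant number of times, thus distinguishes the two cases with bounded error. Since $k=n_0^{1/2+o(1)}$, the total time is $2^{k^{2-\varepsilon}+O(k\log k)}=2^{o(n_0)}$, a contradiction. ■

## 6 Conclusions

We showed that a $k$-flat in any dimension can be fitted with the same trade-off as a hyperplane in $\mathbb{R}^{k+1}$, up to a factor $O(\log^2t)$ in the ratio. Our results concern a single flat without outliers. Several questions are left open.

- Can the factor $\log^2t$ be removed? One logarithm comes from Lemma 2.4, and avoiding it may require a non-Gaussian rounding. By Theorem 5.2, the ratio at $t=k$ cannot be a constant below $\sqrt2$, assuming the randomized ETH.
- Is the exponent $1/4$ in Theorem 4.4 optimal? Theorem 5.1 does not settle this, and an algorithm that reads the whole input might do better, even for the width.
- What is the supremum of the ratios that require $2^{k^{2-o(1)}}$ time?
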